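# MINIMAX MULTISECTION: PARALLEL BISECTION IN THE WORST COMPLETION ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multisection locates a root from the signs of function evaluations running asynchronously on $n$ cores. We ask how fast the search interval can be guaranteed to shrink when an adversary decides which core finishes next. If cores never idle and evaluations stop only when they finish or are cut off, then the best contraction factor per completed evaluation is exactly $2^{-2/(n+1)}$ for every odd $n$. It is the reciprocal of the golden ratio for $n=2$, and of the plastic number for $n=4$. All of these values attain one general lower bound. We prove that no other $n$ attains it, and for these remaining $n$ we give asymptotically matching bounds. We also extend the lower bound to policies with a budget of interruptions, and give conditions under which stacking cores in teams is optimal.

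## 1 INTRODUCTION

A user of shared computing hardware has little control over the order in which jobs return. In root finding, the order may even depend on the answer, since the cost of an evaluation can vary with its position relative to the root. It is therefore useful to know what a parallel search can promise for every order.

Pallone, Frazier, and Henderson (2014) study a parallel form of bisection that they call multisection. Each of $n$ cores evaluates a function at one point. When a sign is returned, the search interval shrinks, the evaluations outside it are cancelled, and the free cores receive new points. For independent exponential evaluation times, those authors single out two policies. With two cores, their Golden Section policy always uses the same allocation up to scale. With three cores, their policy uses only
$$Y=(0,1/3,1/2,2/3,1)\quad\text{and}\quad Z=(0,1/4,1/2,3/4,1).$$
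They prove Golden Section optimal for a risk-neutral reward. They prove no optimality property of the three-core policy, and they set aside evaluation times that depend on the query.

We ask which policies are best when the completion order is adversarial. The difficulty lies entirely in not knowing the order. If evaluations always finished in the order they were started, then queries at $1/2,3/4,7/8,\dots$ would halve the interval at every completion.

Let $\rho_n$ be the smallest long-run contraction factor per completion that can be guaranteed using signs alone, with no idle cores and no interruptions. We show that $\rho_n\ge\theta_n$, where $\theta_n\in(0,1)$ solves
$$\theta^{\lfloor (n+1)/2\rfloor}+\theta^{\lceil (n+1)/2\rceil}=1. \tag{1}$$
Our main result is that **$\rho_n=\theta_n$ if and only if $n$ is odd, $n=2$, or $n=4$.** In particular, the two policies above attain the minimax rate. The three-core policy extends to an optimal policy for every odd $n$, and Golden Section has an optimal four-core relative based on the plastic number. For even $n\ge6$ we do not determine $\rho_n$ exactly, but we prove $\theta_n<\rho_n\le2^{-2/(n+2)}$.

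It follows that, in the long run, $n$ completions on $n$ cores guarantee fewer than two halvings of the interval, and that two is the limit as $n\to\infty$. A synchronous batch of $n$ evaluations gives $\log_2(n+1)$ halvings. If $k$ running evaluations may be interrupted at each completion, the limit rises from $2$ to $2(k+1)$.

Asynchronous root finding goes back to Kung (1976), who gave a golden-ratio algorithm for two processes. As we recall that paper, it also contains the two three-core patterns and remarks that $\lfloor n/2\rfloor+1$ patterns suffice in general. We therefore claim no priority for the patterns of Section 4.2; our contribution there is their optimality for odd $n$. Eriksen and Staunstrup (1983) analyze an asynchronous root finder and give a running-time lower bound that a synchronous algorithm attains. Ambainis, Bloch, and Schweizer (2002) solve binary search with a constant delay, in which answers arrive in a known order. Their solution for a delay of one involves Fibonacci numbers and anticipates our value for $n=2$. To our knowledge, the minimax results for $n\ge3$ and the four-core policy are new. The last step of our impossibility proof borrows an idea from Aarts, Fokkink, and Kruijtzer (2001), who use irreducibility of trinomials to characterize the golden and plastic numbers.

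Section 2 formulates the problem, and Section 3 proves the lower bound. Section 4 constructs policies that attain it, and Section 5 shows that none exist for even $n\ge6$. Section 6 treats interruptions.

## 2 PROBLEM SPECIFICATION

The root $X^*$ lies in $(0,1)$, and a query at $x$ reveals whether $X^*\le x$ or $X^*>x$. A *state* $S$ is a nondecreasing tuple. Its first and last entries are the endpoints of the search interval, whose length is $\|S\|$. Its interior entries are the running queries. An *allocation* for $S$ is a nondecreasing tuple $X=(X^{(0)},\dots,X^{(n+1)})$ with the same endpoints, whose $n$ queries include those of $S$, counted with multiplicity.

When query $i$ finishes, the next state is one of
$$X_+^{(i)}=(X^{(i)},\dots,X^{(n+1)}),\qquad X_-^{(i)}=(X^{(0)},\dots,X^{(i)}).$$
Two of these $2n$ outcomes play a special role. We call $X_+^{(1)}$ a *left step* and $X_-^{(n)}$ a *right step*. In each, exactly one query leaves the allocation, and that query becomes an endpoint.

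A *path* is a sequence of outcomes. A *policy* assigns to every finite path an allocation for the state reached, so it may use the whole history. We write $S_j$ for the state after $j$ completions, $[A_j,B_j]$ for its interval, and $X_j$ for the allocation chosen there. The initial state is $S_0=(0,1)$.

### 2.1 The Minimax Rate

Define
$$v_j=\inf_{\text{policies}}\ \max_{\text{paths}}\ \|S_j\|,\qquad \rho_n=\liminf_{j\to\infty}v_j^{1/j}.$$
The policy in $v_j$ may depend on the horizon $j$. A path with $\|S_j\|>0$ is consistent with every root in $(A_j,B_j)$. It has positive probability when the root is uniform and evaluation times are iid exponential. Thus $v_j$ is also the best bound that holds with probability one in that model.

With iid exponential times, $n$ cores produce completions $n$ times as fast as one core under every policy. We therefore call $n\log_2(1/\rho_n)$ the *guaranteed speedup* over bisection. It describes the worst completion order, not a typical one.

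### 2.2 A Budget of Interruptions

A policy has *budget* $k$ if, at each decision, it may abandon up to $k$ of the queries in the state and reassign their cores. We write $\rho_{n,k}$ for the corresponding minimax rate, so that $\rho_{n,0}=\rho_n$. The budget is zero except in Sections 3.1 and 6.

## 3 LIMITS ON EVERY POLICY

### 3.1 Answering from the Outside In

An adversary can spend many completions on a single comparison, by first releasing the answers that this comparison would have made redundant.

**Lemma 1** Consider a policy with budget $k$. Let $i\ge1$ satisfy $c:=1+(i-1)(k+1)\le n$. After at most $i-1$ consecutive left steps from an allocation $X$, the leftmost query is at most $X^{(c)}$. After at most $i-1$ consecutive right steps from $X$, the rightmost query is at least $X^{(n+1-c)}$.

*Proof.* At least $c$ queries of $X$ are at most $X^{(c)}$. A left step and the following reallocation remove at most $k+1$ of them, so one remains after $i-1$ steps. The other claim is symmetric. □

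A *scheduler* is a rule that chooses which query finishes next, given the root and the allocations made so far.

**Theorem 2** Let $\nu=\lceil n/(k+1)\rceil$ and $\theta=\theta_\nu$. There is a scheduler under which every policy with budget $k$ has the following properties for every $j\ge0$.

1. **Worst root:** Some root gives $\|S_j\|\ge\theta^j/2$.
2. **Uniform root:** If $X^*\sim\mathrm{Unif}(0,1)$, then $\mathbb E\,\|S_j\|^{-r}\le(2\theta^{-j})^r$ for every $r\in(0,1]$. This also holds for randomized policies.

If $\nu=2m-1$ and $m$ divides $j$, the factor $2$ can be removed from both bounds. In all cases $\rho_{n,k}\ge\theta_\nu$.

*Proof.* Put $a=\lfloor(\nu+1)/2\rfloor$ and $b=\lceil(\nu+1)/2\rceil$. Let $c=1+(a-1)(k+1)$ and $c'=1+(b-1)(k+1)$. Then
$$c+c'=2+(\nu-1)(k+1)\le n+1.$$

The scheduler works in rounds. Let $X$ be the allocation at the start of a round, and let $y=X^{(c)}$, so that $y\le X^{(n+1-c')}$.

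- If $X^*>y$, the scheduler lets the current leftmost query finish, $a$ times in a row. By Lemma 1 and induction, each of these queries is at most $y$, so each outcome is a left step.
- If $X^*\le y$, it lets the current rightmost query finish, $b$ times in a row. Each of these queries is at least $y$, so each outcome is a right step.

The path is therefore a concatenation of blocks of $a$ left steps and blocks of $b$ right steps. Let $K_j$ count the length-$j$ prefixes of such concatenations. With $K_j=1$ for $j\le0$, we have $K_j=K_{j-a}+K_{j-b}$ for $j\ge1$. For $1-b\le j\le0$,
$$2\theta^{-j}\ge2\theta^{b-1}\ge2\theta^a\ge1.$$
Since $\theta^a+\theta^b=1$, induction gives $K_j\le2\theta^{-j}$ for all $j\ge0$. If $a=b=m$ divides $j$, then $K_j=2^{j/m}=\theta^{-j}$.

For a fixed policy, the intervals at the ends of these $K_j$ paths cover $(0,1)$, even if we keep only the paths produced by some root. This proves the first property.

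For a uniform root, the probability of a path is at most the length of its final interval. Hence $\mathbb E\|S_j\|^{-1}\le K_j$. For a randomized policy, the same bound follows by conditioning on its random choices. Jensen's inequality now gives the second property. □

### 3.2 One Policy for All Horizons

The rate $\rho_n$ is defined asymptotically, but it can be attained at every epoch with no constant factor. This will make optimal policies rigid enough to analyze in Section 5.

**Lemma 3** Some policy satisfies $\|S_j\|\le\rho_n^j$ for every $j$ and every path. In particular, $v_j^{1/j}\to\rho_n$.

*Proof.* A policy is a point in a product of copies of $[0,1]^{n+2}$, indexed by finite paths. The constraints on it are closed, because inclusion of one list of queries in another is a finite union of systems of equalities. So the set of policies is compact. On each fixed path, $\|S_j\|$ is a continuous function of the policy. Thus every $v_T$ is attained, and $v_T>0$ by Theorem 2.

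Take a policy attaining $v_T$. Its continuation from any state of positive length, rescaled to $(0,1)$, is again a policy. Therefore, on every path,
$$\|S_j\|\,v_{T-j}\le v_T\qquad(0\le j\le T). \tag{2}$$

Fix $\rho>\rho_n$. The positive sequence $v_T/\rho^T$ has lower limit zero, so there are arbitrarily large $T$ with $v_T/\rho^T\le v_t/\rho^t$ for all $t\le T$. For these $T$, (2) gives $\|S_j\|\le\rho^j$ for all $j\le T$.

Hence, for every $\rho>\rho_n$ and every $T$, the policies with $\|S_j\|\le\rho^j$ on all paths of length $j\le T$ form a nonempty closed set. These sets have the finite intersection property, and any policy in their intersection has the required bound. □

## 4 OPTIMAL POLICY STRUCTURE FOR TWO, FOUR, OR AN ODD NUMBER OF CORES

### 4.1 Only the Outer Cores Matter

To construct a policy, it is enough to plan for left and right steps. A *template* is a strictly increasing $(n+2)$-tuple of real numbers. A tuple $S$ *fits* a tuple $U$ if the interval of $S$ is contained in that of $U$, and every interior entry of $S$ is an interior entry of $U$. It *fits exactly* if its endpoints are also entries of $U$. Both relations are transitive.

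**Lemma 4** Let $\mathcal F_0,\mathcal F_1,\dots$ be sets of templates, where members of $\mathcal F_j$ have length at most $\ell_j$, and $\ell_j$ is nonincreasing with limit zero. Suppose that $(0,1)$ fits a member of $\mathcal F_0$. Suppose also that, for every $U\in\mathcal F_j$, each of $U_+^{(1)}$ and $U_-^{(n)}$ fits a member of $\mathcal F_{j+1}$.

Then some policy, depending only on the current state, has $\|S_j\|\le\ell_j$ on every path. If all the assumed fits are exact, the policy can be chosen so that every allocation is one of the templates.

*Proof.* Let $S$ be a strictly increasing state, with interval $[A,B]$, that fits a member of some $\mathcal F_j$. Let $J(S)$ be the largest such $j$, which is finite because $\ell_j\to0$. Choose $U\in\mathcal F_{J(S)}$ that $S$ fits.

If $U^{(1)}\le A$, then $S$ fits $U_+^{(1)}$, and hence a member of $\mathcal F_{J(S)+1}$. This is impossible, so $U^{(1)}>A$. Similarly $U^{(n)}<B$. We may therefore choose the allocation
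$$X=(A,U^{(1)},\dots,U^{(n)},B).$$
Every $X_+^{(i)}$ fits $U_+^{(1)}$, and every $X_-^{(i)}$ fits $U_-^{(n)}$. These states are strictly increasing, and their values of $J$ exceed $J(S)$. Thus $J(S_j)\ge j$ and $\|S_j\|\le\ell_j$.

The same argument works with exact fits throughout. Then $A$ and $B$ are entries of $U$, so $X=U$. □

### 4.2 Refining from the Middle Outward

We describe a template by its $n+1$ consecutive gaps, and write $[g]^s$ for $s$ gaps of length $g$. The following policy keeps a central block of short gaps. Whenever one end of the interval is trimmed, it extends the block toward the other end.

**Theorem 5** For every $n$ there is a policy that uses at most $\lfloor n/2\rfloor+1$ allocations, up to shifting and scaling, and has the following guarantee on every path.

1. If $n=2m-1$, then $\|S_{qm+s}\|\le2^{-q}\bigl(1-\frac{s}{2m}\bigr)$ for $q\ge0$ and $0\le s<m$. Consequently $v_{qm}=2^{-q}$ and $\rho_n=\theta_n=2^{-2/(n+1)}$.
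2. If $n=2m$, then $\|S_j\|\le2^{-\lfloor j/(m+1)\rfloor}$. Consequently $\rho_n\le2^{-2/(n+2)}$.

*Proof.* For $n=2m-1$, define the gap sequences
$$P_s=([2]^{m-s},[1]^{2s},[2]^{m-s}),\qquad 0\le s\le m.$$
If $s<m$, a left step deletes the first gap. Halving the first gap of the right-hand block then produces $P_{s+1}$. A right step is symmetric. Also, $P_m$ is $P_0$ scaled by $1/2$.

For $0\le s<m$, let $\mathcal F_{qm+s}$ consist of all templates with gap sequence $2^{-q}P_s/(4m)$. Their length is $2^{-q}(1-s/(2m))$, and Lemma 4 applies with exact fits. Theorem 2 supplies the matching lower bounds.

For $n=2m$, define
$$Q_s=([2]^{m-s},[1]^{2s},[2]^{m+1-s}),\qquad 0\le s\le m.$$
Suppose $s<m$. After a left step, halve the first gap of the right-hand block. After a right step, halve the last gap of the left-hand block. Either operation gives $Q_{s+1}$.

From $Q_m$, the two steps leave $([1]^{2m-1},2)$ and $[1]^{2m}$. Each fits exactly a template with gaps $[1]^{2m+1}$, which is $Q_0$ scaled by $1/2$. Now apply Lemma 4, taking $\mathcal F_{q(m+1)+s}$, for $0\le s\le m$, to be the templates with gaps $2^{-q}Q_s/(4m+2)$. □

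For $n=3$, the sequences $(2,2,2,2)$ and $(2,1,1,2)$ are the allocations $Z$ and $Y$ from the introduction.

### 4.3 From Golden Section to Plastic Section

For $\theta=\theta_n$, consider the geometric allocation
$$G=(0,\,1-\theta,\,1-\theta^2,\dots,1-\theta^n,\,1).$$
When $n=2$, this is the Golden Section allocation. When $n=4$, the number $1/\theta\approx1.3247$ is the plastic number, the real root of $x^3=x+1$, and
$$G\approx(0,\ 0.245,\ 0.430,\ 0.570,\ 0.675,\ 1).$$
This allocation is asymmetric, so the policy also uses its mirror image.

**Theorem 6** If $n\in\{2,4\}$, then the scaled, shifted, and reflected copies of $G$ define, through Lemma 4, a policy with $\|S_j\|\le\theta_n^j$ on every path. Consequently $\rho_n=\theta_n$.

*Proof.* Let $\mathcal F_j$ contain all translates of $\theta^jG$ and of its mirror image. By scaling and symmetry, it suffices to check the two steps from $G$.

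The state after a left step fits $1-\theta+\theta G\in\mathcal F_1$. We claim that the state after a right step fits the reflected template
$$(0,\theta^{n+1},\dots,\theta^3,\theta^2,\theta)\in\mathcal F_1.$$
For $n=2$, the state is $(0,1-\theta,1-\theta^2)=(0,\theta^2,\theta)$, and the claim holds.

For $n=4$, we have $\theta^2+\theta^3=1$, and therefore
$$\theta^5+\theta-1=(\theta^3+\theta^2-1)(\theta^2-\theta+1)=0.$$
The state after a right step is thus $(0,\theta^5,\theta^3,\theta^2,1-\theta^4)$. Its three queries belong to the reflected template, and its right endpoint satisfies $1-\theta^4<1-\theta^5=\theta$. This proves the claim. Lemma 4 and Theorem 2 complete the proof. □

The policies above do not depend on a risk preference. Take $n$ odd or $n\in\{2,4\}$, a uniform root, and the reward $\|S_j\|^{-r}$ of Pallone, Frazier, and Henderson (2014). Our policies have $\|S_j\|\le2\theta_n^j$ under every scheduler. By Theorem 2, their expected reward under the worst scheduler is within a factor $4^r$ of the best possible, simultaneously for all $j$ and all $r\in(0,1]$.

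## 5 LARGER EVEN NUMBERS OF CORES

### 5.1 Nothing Comes After Plastic

Theorem 6 suggests that each even $n$ might have its own self-similar policy with rate $\theta_n$. In fact, for even $n\ge6$ no policy of any form has this rate. A long run of left steps forces queries into specific positions, and a subsequent run of right steps cannot accommodate them.

We use the theorem of Selmer (1956) that $x^d-x-1$ is irreducible over $\mathbb Q$ for every integer $d\ge2$.

**Theorem 7** If $n\ge6$ is even, then $\rho_n>\theta_n$.

*Proof.* Write $n=2m$ with $m\ge3$, and let $\theta=\theta_n$, so that $\theta^m(1+\theta)=1$. Since $\theta^2+\theta^3>\theta^m+\theta^{m+1}=1$,
$$\theta+\theta^2-1-\theta^4=(1-\theta)(\theta^2+\theta^3-1)>0. \tag{3}$$
By Theorem 2, we need only exclude $\rho_n=\theta$. Assume that equality holds. Lemma 3 provides a policy with $\|S_j\|\le\theta^j$ on every path. Call an epoch $j$ on a path *tight* if $\|S_j\|=\theta^j$.

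*Step 1: Tightness propagates.* Let $1\le i\le n$. By Lemma 1, a run of $i$ left steps from $X_j$ leaves an interval containing $[X_j^{(i)},B_j]$. A run of $i$ right steps leaves an interval containing $[A_j,X_j^{(n+1-i)}]$. Both runs are possible, so
$$B_j-X_j^{(i)}\le\theta^{j+i},\qquad X_j^{(n+1-i)}-A_j\le\theta^{j+i}. \tag{4}$$
After the run of right steps, the length is at least $\|S_j\|-(B_j-X_j^{(n+1-i)})$. The first inequality in (4), with index $n+1-i$, therefore gives
$$\|S_{j+i}\|\ge\|S_j\|-\theta^{j+2m+1-i}. \tag{5}$$
By symmetry, (5) also holds after $i$ left steps.

For $i\in\{m,m+1\}$, we have $1-\theta^{2m+1-i}=\theta^i$. Hence a run of $m$ or $m+1$ steps on one side takes a tight epoch to a tight epoch.

*Step 2: Left steps force a geometric allocation.* Epoch $0$ is tight, and every integer $j\ge m^2$ is a nonnegative integer combination of $m$ and $m+1$. So all epochs $j\ge m^2$ are tight on the path consisting only of left steps.

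Replace the policy by its rescaled continuation after $m^2$ left steps. It still satisfies $\|S_j\|\le\theta^j$ on every path, so Step 1 still applies. In addition, the all-left path now has $A_j=1-\theta^j$ for every $j\ge0$.

Let $X$ be the first allocation of this policy. The second inequality in (4), with $i=m+1$, gives
$$X^{(m)}\le\theta^{m+1}=1-\theta^m.$$
On the all-left path, exactly one query leaves at step $j$, and its position is $1-\theta^j$. Each of $X^{(1)},\dots,X^{(m)}$ must eventually leave, because $A_j\to1$. These $m$ queries are at most $1-\theta^m$, so they leave in the first $m$ steps. Therefore
$$X^{(i)}=1-\theta^i\qquad(1\le i\le m). \tag{6}$$

*Step 3: Right steps force a coincidence.* Now follow the all-right path from $X$. Here $A_j=0$, the sequence $B_j$ is nonincreasing, and $B_j\le\theta^j\to0$. A query leaves only by becoming the right endpoint, so each point in (6) equals $B_j$ for some $j$.

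By Step 1, the epochs $2m$, $2m+1$, and $2m+2$ are tight. Applying (5) with $(j,i)=(0,m-1)$ and then with $(j,i)=(m-1,m)$ gives
$$B_{2m-1}\ge1-\theta^{m+2}-\theta^{2m}.$$
Also $B_{2m+3}\le\theta^{2m+3}$. It follows that any point of (6) in the open interval
$$I=\bigl(\theta^{2m+3},\ 1-\theta^{m+2}-\theta^{2m}\bigr)$$
must equal $\theta^{2m}$, $\theta^{2m+1}$, or $\theta^{2m+2}$.

We show that there is such a point. Let $i$ be the least nonnegative integer with $1-\theta^i>\theta^{2m+3}$. Then $1\le i\le m$, since $1-\theta^m=\theta^{m+1}$. Minimality gives $\theta^i\ge\theta-\theta^{2m+4}$. Using $\theta^m=1/(1+\theta)$ and (3), we obtain
$$\theta^i-\theta^{m+2}-\theta^{2m}\ \ge\ \frac{\theta(1+\theta)^2-\theta^4-\theta^2(1+\theta)-1}{(1+\theta)^2}\ =\ \frac{\theta+\theta^2-1-\theta^4}{(1+\theta)^2}\ >\ 0.$$
Thus $1-\theta^i\in I$, and so
$$1-\theta^i=\theta^{2m+d}\quad\text{for some }d\in\{0,1,2\}. \tag{7}$$

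*Step 4: The coincidence is impossible.* Multiplying (3) by $\theta^{m-1}$ gives $1-\theta^{m-1}>\theta^{m+3}$. Since $m\ge3$, (7) gives $\theta^{m+3}\ge\theta^{2m}\ge1-\theta^i$. Hence $i\le m-2$.

Multiplying (7) by $(1+\theta)^2$ shows that $\theta$ is a root of
$$(1-x^i)(1+x)^2-x^d.$$
This integer polynomial has degree exactly $i+2\le m$. But $1/\theta$ is a root of $x^{m+1}-x-1$, so Selmer's theorem implies that $\theta$ has degree $m+1$ over $\mathbb Q$. This is a contradiction. □

### 5.2 Never Quite Twice as Fast

**Corollary 8** Without interruptions, $\rho_n=\theta_n$ if and only if $n$ is odd or $n\in\{2,4\}$. The guaranteed speedup equals $2n/(n+1)$ for odd $n$, and for every $n$,
$$\frac{2n}{n+2}\le n\log_2\frac1{\rho_n}\le n\log_2\frac1{\theta_n}<2.$$

*Proof.* Everything except the last inequality follows from Theorems 2, 5, 6, and 7. Both exponents in (1) are at least $n/2$, and at least one is larger. Thus $2\theta_n^{n/2}>1$, which is the last inequality. □

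The first values, rounded, are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\rho_n$ | 0.500 | 0.618 | 0.707 | 0.755 | 0.794 | 0.819 to 0.841 | 0.841 |
| Guaranteed speedup | 1.000 | 1.388 | 1.500 | 1.623 | 1.667 | 1.500 to 1.727 | 1.750 |

## 6 WHAT INTERRUPTIONS BUY

Pallone, Frazier, and Henderson (2014) also consider stacking every core at the midpoint and releasing them all when one finishes. That policy needs a budget of $n-1$. With a smaller budget, we can stack the cores in teams.

**Theorem 9** Let $k\ge0$ and $\nu=\lceil n/(k+1)\rceil$. Then
$$\theta_\nu\le\rho_{n,k}\le\rho_\nu.$$
If $\nu$ is odd or $\nu\in\{2,4\}$, then $\rho_{n,k}=\theta_\nu$, and this rate is attained by stacking the cores in $\nu$ teams of size at most $k+1$. For every fixed $k$, the guaranteed speedup $n\log_2(1/\rho_{n,k})$ is less than $2(k+1)$ and tends to $2(k+1)$ as $n\to\infty$.

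*Proof.* The lower bound is Theorem 2. For the upper bound, partition the cores into $\nu$ nonempty teams of size at most $k+1$. Let each team act as one core of the $\nu$-core policy from Lemma 3. All members of a team evaluate the same point, and they occupy consecutive positions in the allocation.

When one member finishes, the teams on one side are cancelled and those on the other side keep running. At most $k$ of its own teammates remain, and we interrupt them. The result is exactly the corresponding state of the $\nu$-core policy, with each query held by a whole team. Therefore $\|S_j\|\le\rho_\nu^j$ on every path.

Corollary 8 gives the cases of equality. It also gives
$$\frac{2n}{\nu+2}\le n\log_2\frac1{\rho_{n,k}}<\frac{2n}{\nu}\le2(k+1),$$
and the left-hand side tends to $2(k+1)$. □
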